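# On information pooling in priors and the exact cost of Bayesian adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much dependence a prior needs in order to adapt over Besov bodies in the Gaussian sequence model. The prior lives on $\ell_2$ and does not depend on the sample size $n$. Dependence is measured by its range $h$ and by the information $\log K$ that a coefficient receives from the others at its resolution level, both allowed to grow regularly with the level. The best adaptive rate, for the Bayes rule and for posterior contraction, is
$$
(\Lambda_n/n)^{2\alpha/(2\alpha+1)},\qquad \Lambda_n=1+\frac{\log n}{h^{\gamma}}+\log\Big(1+\frac{\log n}{K}\Big),
$$
where $\gamma=1-(1/p-1/2)_+/\alpha$. One explicit prior attains this rate over all Besov bodies. The lower bound holds for almost every smoothness $\alpha$, along a sequence of sample sizes. In particular, spike-and-slab priors with fixed slabs pay an iterated logarithm, however their inclusion indicators depend on one another. The lower bounds rest on a converse to the usual prior mass condition.

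## 1. Introduction

Cai [6] proved that separable rules cannot adapt over Besov bodies, and he bounded from below the number of observations that an adaptive rule must pool for each coordinate. In his Remark 1 he drew a Bayesian conclusion: the coordinates of an adaptive prior have to be dependent. This leaves open how much dependence is needed, and of what kind. His pooling bound does not give the answer, because even nearest-neighbour dependence in the prior can make every coordinate of the Bayes rule use all the data.

The most familiar dependent priors couple the decisions about which coefficients are large. Examples are sieve priors [2, 20], model selection priors [9], Bayesian CART [8] and hidden Markov trees [10]. Adaptive rates for such priors typically carry a power of $\log n$, as do those for heavy-tailed product priors [1]. The logarithm is known to be real for some particular priors [2].

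Two constructions remove it. Hoffmann, Rousseau and Schmidt-Hieber [14] use a block spike-and-slab prior whose weights depend on $n$. Gao and Zhou [12] use a prior that is free of $n$, in which large blocks share a random variance. These results do not say whether the shared variance is necessary, or what can be achieved without it.

We answer these questions for priors on $\ell_2$ that do not depend on $n$. The lower bounds below hold for almost every smoothness and along a sequence of sample sizes. The upper bounds hold without these qualifications.

1. No dependence among inclusion indicators is enough for exact adaptation. If each coefficient is drawn from one of boundedly many fixed distributions, selected by an arbitrary random field, then $1/n$ in the minimax rate must be replaced by $(\log\log n)/n$. A spike-and-slab prior attains this rate.
2. To remove the penalty, a coefficient must receive about $\log\log n$ nats of information from the others. The factor $\Lambda_n$ grows linearly with the shortfall.
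3. The dependence must also have range of order $\log n$ when $p\ge2$, and of order $(\log n)^{\alpha/(\alpha+1/2-1/p)}$ when $p<2$.

The costs in 2 and 3 add, and nothing else has to be paid. The contraction lower bounds also hold in random-design Gaussian regression and in logistic regression.

Section 2 contains the definitions. In Section 3 we show that a prior that does not change with $n$ can achieve a rate only by satisfying the corresponding prior mass or redundancy condition. Section 4 gives the exact cost of limited dependence, and Section 5 shows that the iterated logarithm already appears at explicit fixed points. Section 6 discusses the role of the assumptions. All proofs are in Section 7.

## 2. Notation and definitions

We observe
$$
y_{j,k}=\theta_{j,k}+n^{-1/2}z_{j,k},\qquad k=1,\dots,2^j,\quad j\ge1, \tag{1}
$$
where the $z_{j,k}$ are independent $N(0,1)$ variables and $n$ is a positive real number. Write $P^n_\theta$ for the law of the data, $\|\cdot\|$ for the $\ell_2$ norm and $U(\theta,\varepsilon)$ for the closed ball in that norm. A pair $(j,k)$ is sometimes abbreviated to $i$.

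For $\alpha,M>0$ and $0<p,q\le\infty$ with $s=\alpha+1/2-1/p>0$, the Besov body is
$$
B^\alpha_{p,q}(M)=\Big\{\theta:\ \big\|\big(2^{js}\|\theta_{j,\cdot}\|_p\big)_{j\ge1}\big\|_q\le M\Big\}.
$$
It is bounded in $\ell_2$. We put
$$
r=\frac{2\alpha}{2\alpha+1},\qquad \gamma=\min\{1,s/\alpha\},\qquad L=\log n .
$$
The minimax risk under squared $\ell_2$ loss is of order $n^{-r}$ [11].

A *prior* is a Borel probability measure $\Pi$ on $\ell_2$. **Except in Section 6, it does not depend on $n$.** No moments are assumed. A draw from it is denoted by $\vartheta$, and the posterior by $\Pi_n$. The Bayes rule $\delta_n$ is the coordinatewise posterior mean, and its risk is $R_n(\theta)=E_\theta\|\delta_n-\theta\|^2\in[0,\infty]$.

The *redundancy* of $\Pi$ at $\theta$ is the Kullback–Leibler divergence
$$
D_n(\theta)=\mathrm{KL}\Big(P^n_\theta\,\Big\|\int P^n_\vartheta\,\Pi(d\vartheta)\Big).
$$
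It is nondecreasing in $n$. By Jensen's inequality, for every Borel set $F$ with $\Pi(F)>0$,
$$
D_n(\theta)\le \frac n2\sup_{\vartheta\in F}\|\vartheta-\theta\|^2+\log\frac1{\Pi(F)}. \tag{2}
$$

Some results hold for any sequence of experiments $\{Q^n_\vartheta:\vartheta\in\ell_2\}$ with jointly measurable likelihoods such that, for a constant $A$,
$$
\mathrm{KL}(Q^n_\theta\|Q^n_\vartheta)\le An\|\vartheta-\theta\|^2\qquad\text{for all }\theta,\vartheta. \tag{3}
$$
Model (1) is one example. Others are Gaussian regression and logistic regression with a bounded design density, where $\theta$ is the coefficient sequence of the regression function or of the log odds. The symbols $R_n$ and $D_n$ always refer to model (1).

A rate $\psi_n$ is called *regular* if $\psi_t\asymp\psi_n$ for $n\le t\le2n$, $\int_3^n\psi_t\,dt=O(n\psi_n)$, and $\log n=o(n\psi_n)$.

## 3. Priors that do not depend on the sample size

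### 3.1. Prior mass is necessary

Sufficient mass near the truth is the first hypothesis of the general contraction theory of Ghosal, Ghosh and van der Vaart [13]. When the same prior is used at all sample sizes, this hypothesis cannot be avoided.

**Theorem 1.** *Let $B\subset\ell_2$ be bounded and let $\psi_n$ be regular.*

*(i) If $\sup_BR_n=O(\psi_n)$, then $\sup_BD_n=O(n\psi_n)$.*

*(ii) In experiments satisfying (3), suppose that $\varepsilon_n^2=O(\psi_n)$ and*
$$
\liminf_{n\to\infty}\ \inf_{\theta\in B}E_\theta\,\Pi_n\big(U(\theta,\varepsilon_n)\big)>0 .
$$
*Then, as $n\to\infty$ through powers of two,*
$$
\sup_{\theta\in B}\ \log\frac1{\Pi(U(\theta,\varepsilon_n))}=O(n\psi_n).
$$
*Moreover $\sup_BD_n=O(n\psi_n)$ for all large $n$.*

*Both statements remain true with $O$ replaced by $o$ throughout.*

Part (i) comes from the identity between relative entropy and integrated risk of Brown, George and Xu [5] and Verdú [18]. We prove the infinite-dimensional version that we need. Part (ii) is obtained by iterating, over dyadic sample sizes, the comparison of two prior masses that Castillo [7] used for lower bounds.

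### 3.2. A converse for model selection priors

**Theorem 2.** *Suppose that the support $S=\{i:\vartheta_i\ne0\}$ is finite $\Pi$-almost surely, and that its law $\pi$ satisfies*
$$
\Gamma=\sum_S\pi(S)^{1/4}\,2^{|S|/2}<\infty .
$$
*Then in model (1), for all $\theta\in\ell_2$ and all $n$,*
$$
n\,E_\theta\int\|\vartheta-\theta\|^2\,\Pi_n(d\vartheta)\le4D_n(\theta)+16\log(\sqrt2\,\Gamma). \tag{4}
$$
*Consequently, for bounded $B$ and regular $\psi_n$, the following are equivalent:*

*(a) $\sup_BR_n=O(\psi_n)$;*

*(b) for each $\eta>0$ there is a $C$ such that $\limsup_n\sup_{\theta\in B}E_\theta\Pi_n(\|\vartheta-\theta\|^2>C\psi_n)\le\eta$;*

*(c) for some $C$ and all large $n$, $\inf_{\theta\in B}\Pi(\|\vartheta-\theta\|^2\le C\psi_n)\ge e^{-Cn\psi_n}$;*

*(d) $\sup_BD_n=O(n\psi_n)$.*

Summability conditions like the one on $\Gamma$ are standard in model selection and in Bayesian consistency; see [4, 19].

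## 4. Dependence and adaptability

### 4.1. A lower bound on dependence

Let $h_j\in\{1,2,\dots,\infty\}$ and $K_j\in\{2,3,\dots,\infty\}$ be nondecreasing sequences with
$$
h_{2j}\le c_0h_j,\qquad K_{2j}\le c_0K_j \tag{5}
$$
for some constant $c_0$. We write $\Pi\in\mathcal P(h,K)$ if the following two conditions hold at every level $j$. An infinite value makes the corresponding condition void.

**Range condition.** The coefficients $\vartheta_{j,1},\dots,\vartheta_{j,2^j}$ can be split into at most $h_j$ groups, each consisting of mutually independent variables.

**Information condition.** There are measures $\mu_{j,k}$ on $\mathbb R$ with $2^{-j}\sum_k\mu_{j,k}(\mathbb R)\le K_j$ such that, for every Borel set $F$,
$$
\Pi(\vartheta_{j,k}\in F\mid\vartheta_{j,1},\dots,\vartheta_{j,k-1})\le\mu_{j,k}(F)\quad\text{almost surely}. \tag{6}
$$

Neither condition restricts the dependence between levels.

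The range condition covers independent blocks of length $h_j$ and $(h_j-1)$-dependent sequences. It also covers any dependency graph whose degrees are below $h_j$.

In (6), the logarithm of the smallest admissible mass $\mu_{j,k}(\mathbb R)$ is the maximal leakage [15] from the preceding coefficients to $\vartheta_{j,k}$. The main example is the following. Suppose that the coefficients are independent given a field of labels, and that a coefficient with label $c\in\{1,\dots,K_j\}$ has a fixed law $G_{j,k,c}$. Then (6) holds with $\mu_{j,k}=\sum_cG_{j,k,c}$, **whatever the joint law of the labels**. Sieve, tree, Ising and other spike-and-slab priors with fixed slabs therefore have $K_j=2$. Hidden Markov chains and trees with $K$ states and fixed emission laws have $K_j=K$.

With $h=h_{\lceil L\rceil}$ and $K=K_{\lceil L\rceil}$, define
$$
\Lambda_n=1+\frac{L}{h^\gamma}+\log\Big(1+\frac LK\Big),\qquad \psi_n=\Big(\frac{\Lambda_n}{n}\Big)^r. \tag{7}
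$$
By (5), $h_j\asymp h$ and $K_j\asymp K$ whenever $j\asymp L$. Also $1\le\Lambda_n=O(L)$. Splitting the integral at $\sqrt n$ then shows that $\psi_n$ is regular.

**Theorem 3.** *For each $\Pi\in\mathcal P(h,K)$ there is a Lebesgue null set $N\subset(0,\infty)$ such that the following holds for every Besov body $B=B^\alpha_{p,q}(M)$ with $\alpha\notin N$, and with $\psi_n$ as in (7).*

*(i) In model (1),*
$$
\limsup_{n\to\infty}\ \psi_n^{-1}\sup_{\theta\in B}R_n(\theta)>0 .
$$

*(ii) In any experiments satisfying (3), and for any $\varepsilon_n^2=o(\psi_n)$,*
$$
\liminf_{n\to\infty}\ \inf_{\theta\in B}E_\theta\,\Pi_n\big(U(\theta,\varepsilon_n)\big)=0 .
$$

An exceptional set has to be allowed. Zhao [20] constructed a sieve prior, free of $n$, whose Bayes rule is rate-optimal for one prescribed smoothness.

### 4.2. The lower bound is attained

We now construct a prior $\Pi^*$. Let $b_j$ be the largest power of two not exceeding $\min(h_j,2^j)$, and put
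$$
\ell_j=\min(K_j-1,j),\qquad d_j=\lceil j/\ell_j\rceil .
$$
For $c=0,\dots,\ell_j-1$, let the slab $G_{j,c}$ be the law of $2^{-(c+\ell_jV)}\zeta$. Here $\zeta$ is standard Cauchy, and $V$ is independent of $\zeta$ with
$$
P(V=v)=\frac{d_j}{(d_j+v)(d_j+v+1)},\qquad v=0,1,\dots
$$
Thus the $\ell_j$ slabs divide the dyadic scales among themselves.

Cut level $j$ into blocks of length $b_j$. Independently in every block of every level, do the following.

1. Draw a subset $S$ of the block. A nonempty subset has probability $2^{-8j}\{|S|/(8b_j)\}^{4|S|}$, and the empty set takes the remaining mass.
2. Draw $c$ uniformly from $\{0,\dots,\ell_j-1\}$.
3. Draw the coefficients in $S$ independently from $G_{j,c}$, and set the other coefficients to zero.

The weights in step 1 are complexity weights of the type used in [4, 9].

**Theorem 4.** *The prior $\Pi^*$ belongs to $\mathcal P(h,K)$. In model (1), for every Besov body $B=B^\alpha_{p,q}(M)$ and with $\psi_n$ as in (7),*
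$$
\sup_{\theta\in B}R_n(\theta)\le\sup_{\theta\in B}E_\theta\int\|\vartheta-\theta\|^2\,\Pi^*_n(d\vartheta)=O(\psi_n).
$$

Theorems 3 and 4 identify (7) as the optimal adaptive rate in $\mathcal P(h,K)$. Some special cases are listed below.

| Restriction on the prior | Order of $\Lambda_n$ |
|---|---|
| Independent coordinates, or any bounded range | $\log n$ |
| Range $h$, no bound on information | $1+(\log n)/h^\gamma$ |
| Boundedly many labels, arbitrary dependence among them | $\log\log n$ |
| Information $\log K$, no bound on range | $1+(\log\log n-\log K)_+$ |

**Corollary 1.** *Let $\Pi\in\mathcal P(h,K)$ and $\alpha\notin N$. If $K_j=o(j)$ or $h_j=o(j^{1/\gamma})$, then the Bayes rule does not attain the minimax rate over $B^\alpha_{p,q}(M)$. Conversely, if $j=O(K_j)$, then the Bayes rule of $\Pi^*$ attains the minimax rate over every body for which $j^{1/\gamma}=O(h_j)$.*

Indeed, $\Lambda_n\to\infty$ in the first case and $\Lambda_n=O(1)$ in the second.

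### 4.3. Where the iterated logarithm comes from

The following explanation is informal and is not used in the proofs.

A function of smoothness $\alpha$ may have coefficients of size $2^{-j(\alpha+1/2)}$ throughout level $j$. As $\alpha$ runs over an interval, this size runs over about $j$ dyadic scales. A prior with $K$ slabs must spread each slab over about $j/K$ of them. Even when every label is correct, each coefficient then costs $\log(j/K)$ in log prior mass. By Theorem 1, this cost cannot be hidden from the risk.

A shared variance pays for the choice of scale once per block. This is the feature of the prior in [12] that dependent inclusion indicators cannot imitate.

## 5. The penalty at a fixed point

When $K_j$ is bounded, the unfavourable parameters can be chosen independently of $n$ and of the prior, and the exceptional set is much smaller.

**Theorem 5.** *Suppose that $\Pi$ satisfies the information condition with $\sup_jK_j<\infty$. For all $\alpha>0$ outside a set of Hausdorff dimension zero, and for every $\theta$ with $|\theta_{j,k}|=2^{-j(\alpha+1/2)}$ for all $j$ and $k$,*
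$$
\limsup_{n\to\infty}\Big(\frac n{\log\log n}\Big)^{r}R_n(\theta)>0 .
$$
*In any experiments satisfying (3), also $\liminf_nE_\theta\Pi_n(U(\theta,\varepsilon_n))=0$ whenever $\varepsilon_n^2=o\{(n^{-1}\log\log n)^r\}$.*

These points lie in the Hölder body $B^\alpha_{\infty,\infty}(1)$. Theorem 4 with $h_j=\infty$ and $K_j=2$ shows that the bound is sharp.

## 6. Concluding remarks

An adaptive prior needs two separate resources. Its dependence must reach far enough to spread the cost of activating coefficients. It must also carry enough information to communicate their scale.

It matters that the prior does not depend on $n$. If the slabs of $\Pi^*$ are replaced by the single law of $n^{-1/2}\zeta$, the proof of Theorem 4 gives (7) without its last term. So, as far as these rates are concerned, tuning a prior to the noise level is worth as much as pooling $\log\log n$ nats.

A bound on the range also loses its force when the prior may be tuned to $n$. Let $Q$ be a prior with finitely many atoms, all supported on the first $m$ coordinates. Take $X_0,\dots,X_m$ independent with $P(X_i=x)\propto Q(x)^{1/(m+1)}$. Let $\vartheta_i$ be the $i$th coordinate of $X_i$ if $X_{i-1}=X_i$, and let $\vartheta_i=T$ otherwise. This prior is 1-dependent, and it equals $Q$ conditionally on all the $X_i$ agreeing. For fixed $n$ and fixed data, its posterior tends to that of $Q$ as $T\to\infty$.

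Our lower bounds concern the posterior and its mean. They make no claim about posterior medians, posterior modes or empirical Bayes procedures.

## 7. Proofs

Let $W_i$ be independent standard Brownian motions, and realize the data at sample size $t$ as $\theta+W(t)/t$. Put
$$
\mathcal L_t(\vartheta)=\exp\Big\{\langle\vartheta-\theta,W(t)\rangle-\frac t2\|\vartheta-\theta\|^2\Big\},\qquad Z_t=\int\mathcal L_t\,d\Pi .
$$
Then $d\Pi_t=\mathcal L_t\,d\Pi/Z_t$ and $D_t(\theta)=-E\log Z_t$. By (2), $D_t$ is bounded on bounded sets for each fixed $t$. Since $EZ_t=1$, the variable $\log Z_t$ is integrable.

### 7.1. Proof of Theorem 1

**Part (i).** We first check that $\delta_t$ exists. For $t>0$, the function $x\mapsto|x|e^{xW_i(t)-tx^2/2}$ is bounded. The product of the remaining factors of $\mathcal L_t$ has mean one. Hence $\int|\vartheta_i-\theta_i|\,\mathcal L_t\,d\Pi<\infty$ almost surely.

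The process $Z$ is a strictly positive martingale in the Brownian filtration. It therefore has a continuous version with $dZ_t=\langle H_t,dW(t)\rangle$ for a predictable $\ell_2$-valued process $H$.

Let $Z^a$ be defined like $Z$, with the integral restricted to $U(\theta,a)$. The stochastic Fubini theorem gives $dZ^a_t=\langle H^a_t,dW(t)\rangle$, where
$$
H^a_t=\int_{U(\theta,a)}(\vartheta-\theta)\,\mathcal L_t\,d\Pi .
$$
The martingale $Z-Z^a$ is nonnegative and its mean tends to zero as $a\to\infty$. By Doob's inequality it tends to zero uniformly in probability. Hence so does its quadratic variation $\int_0^n\|H_t-H^a_t\|^2dt$.

By dominated convergence, $H^a_t\to Z_t(\delta_t-\theta)$ coordinatewise. It follows that $H_t=Z_t(\delta_t-\theta)$ almost everywhere. Itô's formula now gives
$$
d\log Z_t=\langle\delta_t-\theta,dW(t)\rangle-\tfrac12\|\delta_t-\theta\|^2dt .
$$
If $\int_{n_0}^nR_t(\theta)\,dt<\infty$, the stochastic integral over $[n_0,n]$ has mean zero, and so
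$$
D_n(\theta)=D_{n_0}(\theta)+\frac12\int_{n_0}^nR_t(\theta)\,dt .
$$
Take $n_0$ large and fixed. Regularity of $\psi_n$ gives both versions of (i).

**Part (ii).** There are $\eta>0$ and $i_0$ such that $E_\theta\Pi_n(U(\theta,\varepsilon_n))\ge\eta$ for all $\theta\in B$ and $n\ge2^{i_0}$. Fix such $\theta$ and $n$. In this part write $\mathcal L(\vartheta)=dQ^n_\vartheta/dQ^n_\theta$ and $Z=\int\mathcal L\,d\Pi$.

Let $U'=U(\theta,a)$ have positive prior mass. Since $E(\log\mathcal L)_+\le E\mathcal L=1$, condition (3) gives $E(-\log\mathcal L)_+\le1+Ana^2$ on $U'$. By Jensen's inequality,
$$
\log\frac{\Pi(U')}{Z}\le\int(-\log\mathcal L)_+\,d\Pi(\cdot\mid U').
$$
By Markov's inequality, the right side is at most $x=2(1+Ana^2)/\eta$ with probability at least $1-\eta/2$. Therefore
$$
\eta\le E_\theta\Pi_n(U(\theta,\varepsilon_n))\le\frac\eta2+e^x\,\frac{\Pi(U(\theta,\varepsilon_n))}{\Pi(U')} .
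$$
Equivalently,
$$
\log\frac1{\Pi(U(\theta,\varepsilon_n))}\le\log\frac1{\Pi(U(\theta,a))}+\log\frac2\eta+\frac{2(1+Ana^2)}\eta. \tag{8}
$$

For $n=2^{i_0}$, apply (8) with a fixed $a$ so large that $\Pi(U(\theta,a))\ge1/2$ for all $\theta\in B$. For $n=2^i$ with $i>i_0$, apply it with $a=\varepsilon_{n/2}$. Adding these inequalities gives, uniformly over $B$,
$$
\log\frac1{\Pi(U(\theta,\varepsilon_{2^i}))}\le C\sum_{l=i_0}^i\big(1+2^l\varepsilon_{2^l}^2\big).
$$
By regularity, the right side is $O(2^i\psi_{2^i})$, and it is $o(2^i\psi_{2^i})$ if $\varepsilon_n^2=o(\psi_n)$. The bound on $D_n$ follows from (2) and the monotonicity of $D_n$. ∎

### 7.2. Proof of Theorem 2

Write $z=W(n)/\sqrt n$. Jensen's inequality under the posterior gives
$$
\frac n4\int\|\vartheta-\theta\|^2d\Pi_n\le\log\int\exp\Big\{\sqrt n\langle\vartheta-\theta,z\rangle-\frac n4\|\vartheta-\theta\|^2\Big\}d\Pi-\log Z_n .
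$$
Let $X_S$ be the squared length of the projection of $z$ on the span of $\theta$ and the coordinate vectors in $S$. It is a chi-squared variable with at most $|S|+1$ degrees of freedom. If $\vartheta$ has support $S$, the exponent in the last display is at most $X_S$. So the first term on the right is at most
$$
\log\sum_S\pi(S)e^{X_S}\le4\log\sum_S\pi(S)^{1/4}e^{X_S/4}.
$$
Since $Ee^{X_S/4}\le2^{(|S|+1)/2}$, its expectation is at most $4\log(\sqrt2\,\Gamma)$. This proves (4).

By (4), (d) implies (a) and (b). By Theorem 1(i), (a) implies (d). By Theorem 1(ii), (b) implies (c) for powers of two, and then for all large $n$ by regularity. Finally, (c) implies (d) by (2). ∎

### 7.3. Proof of Theorem 3

#### 7.3.1. Two lemmas

The first lemma turns an upper bound on prior mass into a lower bound on redundancy.

**Lemma 1.** *Let $I$ be a finite set of indices, and suppose that $|\theta_i|=a$ for $i\in I$, where $\tau=a\sqrt n\ge14$. Let $F$ be the set of $\vartheta$ such that $a/2\le|\vartheta_i|\le3a/2$ for at least half of the $i\in I$. If $\Pi(F)\le e^{-|I|\tau^2/256}$, then*
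$$
D_n(\theta)\ge\frac{|I|\tau^2}{512}-2 .
$$

*Proof.* Let $E$ be the event that $|y_i-\theta_i|\le a/4$ for at least three quarters of the $i\in I$. We use the bound $P(|z_i|>x)\le e^{-x^2/2}$. By Markov's inequality, $P^n_\theta(E^c)\le4e^{-\tau^2/32}\le1/2$.

If $\vartheta\notin F$, then $|\vartheta_i-\theta_i|>a/2$ for more than half of the $i\in I$. On $E$, at least $|I|/4$ of these indices have $|y_i-\vartheta_i|>a/4$. A union bound over subsets of $I$ gives
$$
P^n_\vartheta(E)\le2^{|I|}e^{-|I|\tau^2/128}\le e^{-|I|\tau^2/256},
$$
because $\tau^2\ge256\log2$.

The mixture $\int P^n_\vartheta\,d\Pi$ therefore gives $E$ probability $w\le2e^{-|I|\tau^2/256}$. By data processing, $D_n(\theta)\ge P^n_\theta(E)\log(1/w)-\log2$, and the lemma follows. ∎

The second lemma uses Hölder's inequality in the manner of Janson [16].

**Lemma 2.** *Let $\xi_i$, $i\in I$, be indicator variables that can be split into at most $H$ groups. Suppose that each group can be ordered so that the conditional probability of $\xi_i=1$, given its predecessors in the group, is at most $g_i$. If $|I|^{-1}\sum g_i\le g$ with $0<g\le1$, then*
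$$
P\Big(\sum\xi_i\ge|I|/2\Big)\le(4g)^{|I|/(2H)} .
$$

*Proof.* For a group $G$, successive conditioning gives $E\,g^{-\sum_G\xi_i}\le\prod_{i\in G}(1+g_i/g)$. By Hölder's inequality and the arithmetic–geometric mean inequality,
$$
E\,g^{-\sum_I\xi_i/H}\le\prod_{i\in I}(1+g_i/g)^{1/H}\le2^{|I|/H}.
$$
Now apply Markov's inequality. ∎

#### 7.3.2. The lower bound on redundancy

Put $D^*_n=\sup_BD_n$. By the $o$-versions of Theorem 1, both parts of Theorem 3 follow once we prove that
$$
\limsup_{n\to\infty}\frac{D^*_n}{n^{1-r}\Lambda_n^r}>0. \tag{9}
$$
Let
$$
\kappa=\limsup_{n\to\infty}\frac{\log(1+D_n(0))}{\log n}.
$$
If $\kappa>1-r$, then (9) holds because $0\in B$ and $\Lambda_n=O(L)$. At most one value of $\alpha$ has $\kappa=1-r$, and we put it in $N$. From now on assume that $\kappa<1-r$.

**Step 1: the constant term.** Let $j$ be the largest level with $2^{j(\alpha+1/2)}n^{-1/2}\le M$. Give the coefficients at this level independent random signs and magnitude $n^{-1/2}$, and set all other coefficients to zero. The resulting $\theta$ lies in $B$.

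The average of $D_n(\theta)$ is at least the mutual information between $\theta$ and the data. This equals $2^j$ times a positive absolute constant. Hence
$$
D^*_n\ge c\,n^{1-r}\qquad\text{for all large }n. \tag{10}
$$

**Step 2: the range term.** We prove that
$$
D^*_n\ge c\,n^{1-r}(L/h^\gamma)^r\qquad\text{for all large }n. \tag{11}
$$
Choose $\epsilon\in(0,1)$ with $\kappa+6\epsilon<1-r$, and let $H=h_{\lceil2L\rceil}\asymp h$. If $L/H^\gamma\le196/\epsilon$, then (11) follows from (10). So we may assume that $L/H^\gamma>196/\epsilon$. In particular, $H\le L^{1/\gamma}$.

Consider a level with $2^j=n^{1-r+o(1)}$. For large $n$ we have $j\le2L$, so its coefficients split into at most $H$ groups of independent variables. Let
$$
g_k=\Pi(|\vartheta_{j,k}|\ge n^{-1/2}).
$$
Let $\Delta_k$ be the divergence of $N(0,1/n)$ from the law of $y_{j,k}$ under the mixture $\int P^n_\vartheta\,d\Pi$.

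Within one group, the observations are independent under both $P^n_0$ and the mixture. By data processing, the $\Delta_k$ in a group sum to at most $D_n(0)$. Thus $\sum_k\Delta_k\le HD_n(0)$.

The statistic $e^{-ny_{j,k}^2/2}$ takes values in $[0,1]$ and has mean $2^{-1/2}e^{-n\vartheta_{j,k}^2/4}$ under $P^n_\vartheta$. So the total variation distance between the two laws defining $\Delta_k$ is at least $2^{-1/2}(1-e^{-1/4})g_k$. Pinsker's inequality gives $\Delta_k\ge g_k^2/25$.

Consequently, for every set $I$ of at least $2^j/H$ indices at level $j$, and for large $n$,
$$
\frac1{|I|}\sum_{k\in I}g_k\le\Big(\frac{25H^2D_n(0)}{2^j}\Big)^{1/2}\le\frac{n^{-\epsilon}}4. \tag{12}
$$

We now choose $j$, $I$ and $\tau$. In both cases below, $\theta$ equals $a=\tau/\sqrt n$ on $I$ and is zero elsewhere.

*Case $p\ge2$.* Take $\tau^2=\epsilon L/H$. Let $j$ be the largest level with $2^{j(\alpha+1/2)}a\le M$, and let $I$ be the whole level. Then $\theta\in B$ and $2^j\asymp(n/\tau^2)^{1-r}$. Hence
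$$
|I|\tau^2\asymp n^{1-r}(L/H)^r .
$$

*Case $p<2$.* Take $\tau^2=\epsilon L$. Let $j$ be the largest level with $2^{j(\alpha+1/2)}(2/H)^{1/p}a\le M$. Let $I$ consist of $\lceil2^j/H\rceil\le2^{j+1}/H$ indices from a single group. Then $\theta\in B$ and $2^j\asymp(nH^{2/p}/L)^{1-r}$. Since $1-(2/p)(1-r)=r\gamma$,
$$
|I|\tau^2\asymp n^{1-r}(L/H^\gamma)^r .
$$

In both cases $2^j=n^{1-r+o(1)}$, and $\tau\ge14$ for large $n$. On the set $F$ of Lemma 1, at least half of the indicators $1\{|\vartheta_i|\ge n^{-1/2}\}$, $i\in I$, are equal to one. Apply Lemma 2 and (12), with $H$ groups in the first case and one group in the second. This gives $\Pi(F)\le e^{-|I|\tau^2/2}$. Lemma 1 now proves (11).

**Step 3: the information term.** Put $\rho_j=j/K_j$. If $\rho_j$ is bounded, then (10) and (11) already give (9). Otherwise, choose an infinite set $\mathcal J$ of levels with $\sum_{j\in\mathcal J}\rho_j^{-1/2}<\infty$.

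We average over $\alpha$, in the spirit of the almost-everywhere redundancy bounds of Rissanen [17] and Barron and Hengartner [3]. The bodies increase with $M$, so it is enough to treat the countably many radii $M=1,\frac12,\frac13,\dots$. Fix one of them and define
$$
a_j(\alpha)=M2^{-j(\alpha+1/2)},\qquad w_j(\alpha)=2^{-j}\sum_k\mu_{j,k}\big\{x:\tfrac12a_j(\alpha)\le|x|\le\tfrac32a_j(\alpha)\big\}. \tag{13}
$$

A given $x$ belongs to the set in (13) only for $\alpha$ in an interval of length $(\log_23)/j<2/j$. By Fubini's theorem,
$$
\int_0^\infty w_j(\alpha)\,d\alpha\le\frac2{\rho_j}.
$$
The set $\{\alpha:w_j(\alpha)>\rho_j^{-1/2}\}$ therefore has Lebesgue measure at most $2\rho_j^{-1/2}$. By the Borel–Cantelli lemma, outside a null set of $\alpha$ we have $w_j(\alpha)\le\rho_j^{-1/2}$ for all large $j\in\mathcal J$. We add these null sets to $N$. They do not depend on $p$ or $q$.

For such $\alpha$ and $j$, let $I$ be the whole of level $j$. Let $\theta$ equal $a_j(\alpha)$ on $I$ and zero elsewhere, so that $\theta\in B$. Choose the sample size $n=n_j$ for which $\tau^2=n\,a_j(\alpha)^2=\log\rho_j$.

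By (6) and Lemma 2 with one group, for large $j\in\mathcal J$,
$$
\Pi(F)\le(4\rho_j^{-1/2})^{2^j/2}\le e^{-2^j\tau^2/8}.
$$
Lemma 1 then gives
$$
D^*_{n_j}\ge\frac{2^j\log\rho_j}{512}-2=\frac{(M^2n_j)^{1-r}(\log\rho_j)^r}{512}-2. \tag{14}
$$

Since $\log n_j\asymp j$, condition (5) shows that $\log\rho_j\asymp\log(1+L/K)$ at $n=n_j$. The bounds (10), (11) and (14) hold simultaneously along this sequence. Together they give (9). ∎

### 7.4. Proof of Theorem 4

#### 7.4.1. Properties of the prior

We use $\binom bk\le(eb/k)^k$. The probability that a given block at level $j$ is nonempty is at most $2^{-8j}\sum_{k\ge1}(e/8)^k\le2^{-8j}$. So the prior is well defined, and the support of $\vartheta$ is finite almost surely. Moreover, all blocks are empty with probability at least $1/2$.

Grouping the coefficients by their position within the block verifies the range condition. The information condition holds when $\mu_{j,k}$ is the sum of the point mass at zero and the $\ell_j\le K_j-1$ slabs.

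A block at level $j$ contributes to $\Gamma$ a factor of at most
$$
1+2^{-2j}\sum_{k\ge1}(e\sqrt2/8)^k\le1+2^{-2j}.
$$
There are at most $2^j$ such blocks, so $\Gamma\le e$. The first inequality in Theorem 4 is Jensen's inequality. By Theorem 2, it remains to show that $\sup_BD_n=O(n\psi_n)$.

#### 7.4.2. An upper bound on redundancy

Let $n\ge3$ and $u=\lceil\frac12\log_2n\rceil$. At level $j$, write $u=c+\ell_jv$ with $0\le c<\ell_j$. Then $v\le d_ju/j$, and so
$$
P(V=v)\ge\frac1{d_j(2+u/j)^2}.
$$
From the Cauchy density and the inequalities $\sqrt n\le2^u<2\sqrt n$,
$$
P\big(|2^{-u}\zeta-x|\le n^{-1/2}\big)\ge\frac2{\pi\{1+(2^u|x|+1)^2\}}\ge\frac1{13(1+nx^2)}.
$$

Take any sets $S_j\subset\{1,\dots,2^j\}$, of which finitely many are nonempty, and let $k_j=|S_j|$. Apply (2) to the set of $\vartheta$ that have exactly this support and are within $n^{-1/2}$ of $\theta$ at each of its coordinates.

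At level $j$ there are at most $\min(k_j,2^j/b_j)$ nonempty blocks. Each costs $O(j)$ in log prior mass for the factor $2^{-8j}$ and for the correct label $c$. By concavity of $x\log(8b_j/x)$, the remaining support weights at that level cost at most $4k_j\log(8\cdot2^j/k_j)$.

We conclude that $D_n(\theta)\le C+C\sum_j\Phi_j$, where
$$
\begin{aligned}
\Phi_j={}&n\sum_{k\notin S_j}\theta_{j,k}^2+j\min\Big(k_j,\frac{2^j}{b_j}\Big)\\
&+k_j\Big\{\log\frac{e2^j}{k_j}+\log d_j+\log\Big(2+\frac uj\Big)\Big\}+\sum_{k\in S_j}\log(1+n\theta_{j,k}^2).
\end{aligned} \tag{15}
$$
The third term is read as zero when $k_j=0$.

#### 7.4.3. Choice of the support

For $p>2$ we have $B^\alpha_{p,q}(M)\subset B^\alpha_{2,\infty}(M)$, and $\gamma=1$ for both bodies. We may therefore assume that $p\le2$, so that $\gamma=s/\alpha$. Below we use only the bound $\|\theta_{j,\cdot}\|_p\le M2^{-js}$. Constants may depend on $\alpha,p,M$ and $c_0$.

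Put
$$
\Lambda=\Lambda_n,\qquad m=(n/\Lambda)^{1/(2\alpha+1)},\qquad x_j=2^j/m .
$$
Then $n\psi_n=m\Lambda$, and
$$
T_j:=\sum_k|\sqrt n\,\theta_{j,k}|^p\le M^pm\Lambda^{p/2}x_j^{-sp}. \tag{16}
$$
Since $\log(1+x^2)\le(2/p)\log(1+|x|^p)$, the last term of (15) is at most
$$
\frac2p\,2^j\log(1+T_j/2^j)\le\frac2p\,T_j. \tag{17}
$$
For $j\asymp L$, the definitions and (5) give
$$
\log d_j+\log(2+u/j)\le C\Lambda,\qquad \frac{j2^j}{b_j}\le CL+C\,\frac Lh\,2^j. \tag{18}
$$
Note also that $L/h\le L/h^\gamma\le\Lambda$.

**Levels with $2^j\le m$.** Let $S_j$ be the whole level.

If $2^j\le\sqrt m$, then $\Phi_j\le C2^jL$. These levels contribute $O(\sqrt m\,L)=O(m)$.

If $\sqrt m<2^j\le m$, then $j\asymp L$, and (16)–(18) give $\Phi_j\le Cmx_j\{\Lambda+\log(1/x_j)\}$. These levels contribute $O(m\Lambda)$.

**Levels with $2^{2js}>n$.** Let $S_j$ be empty. Since $\|\theta_{j,\cdot}\|_2\le\|\theta_{j,\cdot}\|_p$, these levels contribute at most $nM^2\sum2^{-2js}=O(1)$.

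All the remaining levels have $x_j>1$ and $j\asymp L$. We divide them at $x^*=h\Lambda/L$, which may be infinite.

**Remaining levels with $x_j\le x^*$.** Let $S_j=\{k:n\theta_{j,k}^2>\Lambda\}$. By (16), $k_j\le M^pmx_j^{-sp}$. The first term of (15) is at most $\Lambda^{1-p/2}T_j$.

The function $k\log(e2^j/k)$ is increasing on $(0,2^j]$, so $k_j\log(e2^j/k_j)\le Cmx_j^{-sp}\log(ex_j)$. Together with (17) and (18), this gives
$$
\Phi_j\le Cm\Lambda\,x_j^{-sp}\log(ex_j)+CL+Cm\,\frac Lh\,x_j .
$$
The first terms sum to $O(m\Lambda)$ and the second terms to $O(L^2)$. The third terms vanish if $h=\infty$. Otherwise they sum to $O(mLx^*/h)=O(m\Lambda)$.

**Remaining levels with $x_j>x^*$.** Let $S_j=\{k:n\theta_{j,k}^2>L\}$. Then $k_j\le T_jL^{-p/2}$, and every term of (15) is at most $CT_jL^{1-p/2}$. By (16), these levels contribute at most
$$
Cm\Lambda^{p/2}L^{1-p/2}(x^*)^{-sp}=Cm\Lambda\Big(\frac{L}{\Lambda h^{\gamma}}\Big)^{\alpha p}\le Cm\Lambda .
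$$
Here we used $1-p/2+sp=\alpha p$.

Adding the contributions gives $\sup_BD_n=O(m\Lambda)=O(n\psi_n)$. ∎

### 7.5. Proof of Theorem 5

Let $K_j\le K_0$ for all $j$, and define $a_j$ and $w_j$ by (13) with $M=1$. For $\epsilon>0$, let $N_\epsilon$ be the set of $\alpha$ such that $w_j(\alpha)>j^{-\epsilon}$ for all large $j$.

If $|\alpha-\alpha'|\ge2/j$, the two sets of $x$ in (13) are disjoint. So a $2/j$-separated subset of $\{\alpha:w_j(\alpha)>j^{-\epsilon}\}$ has at most $K_0j^\epsilon$ points. This set can thus be covered by at most $K_0j^\epsilon$ intervals of length $4/j$.

It follows that $N_\epsilon$ is a countable union of sets of Hausdorff dimension at most $\epsilon$. Hence $\bigcap_{\epsilon>0}N_\epsilon$ has dimension zero.

For $\alpha$ outside this intersection, there are an $\epsilon>0$ and infinitely many $j$ with $w_j(\alpha)\le j^{-\epsilon}$. For such a $j$, let $I$ be level $j$, and choose $n_j$ so that $\tau^2=n_ja_j(\alpha)^2=\epsilon\log j$. For large $j$, (6) and Lemma 2 give
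$$
\Pi(F)\le(4j^{-\epsilon})^{2^j/2}\le e^{-2^j\tau^2/4}.
$$
Lemma 1 places no restriction on the signs of $\theta$ or on its other levels. Therefore
$$
D_{n_j}(\theta)\ge\frac{\epsilon\,2^j\log j}{512}-2\ge c\,n_j^{1-r}(\log\log n_j)^r .
$$
Both assertions now follow from the $o$-versions of Theorem 1, applied with $B=\{\theta\}$ and the regular rate $(n^{-1}\log\log n)^r$. ∎
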